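# The Computational Price of Change Points and Membership Switches in Autoregressive Multilayer Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic network can change through its connectivity or through the communities of its nodes. We study the joint cost of these changes for polynomial-time estimation in the autoregressive multilayer stochastic block model. Edge processes are independent, there is a fixed number of communities of linear size, and transition probabilities are bounded away from zero and one. Consider $n$ nodes, $L$ layers, $T$ times, $G$ connectivity segments and $S$ membership switches, and put $H=1+S/n$. The minimax cumulative squared error is $nH+GL$, up to a logarithmic factor. We give an adaptive online polynomial-time algorithm whose error is, up to logarithmic factors, at most
$$
nH+GL+n\sqrt L\,\min\big\{\sqrt{G(G+H)},\ \sqrt{HT}\big\}.
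$$
It needs no eigengap, no spacing between changes and no restriction on when nodes switch. Assume the partite hypergraphic planted clique conjecture, at least four communities, and $L,T$ polynomial in $n$. Then, for every $G$ and $S$, no polynomial-time estimator improves this rate by a power of $n$, even offline.

## 1 Introduction

A dynamic multilayer network records several kinds of relations among one set of nodes at successive times. Wang, Xu and Yu (2026) model such data by the first-order autoregressive multilayer stochastic block model (AR(1)-MSBM). Every edge is a two-state Markov chain whose formation and dissolution probabilities depend on the communities of its endpoints. They estimate these probabilities online by selecting a recent window and applying a tensor spectral method inside it.

Data older than the window can still be useful. After a change in connectivity, most nodes may remain in their communities. After nodes have moved, the connectivity may be unchanged. An ideal learner pays once for each membership and once for each connectivity parameter. How much of this saving is available to an efficient algorithm?

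We answer this question for dense networks with a fixed number of balanced communities. Let $G$ be the number of connectivity segments, and let $H$ be one plus the average number of switches per node. Our algorithm pays the following amount in addition to the minimax risk $nH+GL$, up to logarithmic factors.

| Regime | Additional error | Interpretation |
|---|---|---|
| $G\le H$ | $n\sqrt{LGH}$ | Connectivity is reused across switches. |
| $H\le G\le\sqrt{HT}$ | $nG\sqrt L$ | Each segment costs as much as a new stationary problem. |
| $G\ge\sqrt{HT}$ | $n\sqrt{LHT}$ | Further change points add no computational cost. |

With at least four communities and polynomially bounded $L$ and $T$, all three rates are optimal under a planted clique conjecture.

### 1.1 Related literature

**Autoregressive networks.** The single-layer model is due to Jiang, Li and Yao (2023). The non-stationary guarantees of Wang, Xu and Yu (2026) require boundedly many segments, dominantly monotone trajectories and well-conditioned connectivity tensors. Their extension to changing memberships also requires window averages to keep rank $K$, the number of communities. Their bounds hold at each time and contain a bias term whose square sums to at least order $n^2L$ per segment. They leave a growing number of segments as an open problem.

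**Dynamic block models.** For independent single-layer snapshots, Pensky (2019) obtains minimax rates by a penalized search over all membership sequences. Efficient kernel-based spectral methods are analysed by Pensky and Zhang (2019) and Lin and Lei (2024), under smoothness and eigenvalue conditions. Lee, Li and Rothman (2026) study smoothing for time-varying graphons. To our knowledge, no earlier work determines the optimal polynomial-time risk with both change points and switching memberships.

**Computational limits.** For fixed memberships, Lei and Lin (2023) give a spectral method whose signal accumulates as the square root of the number of layers. Lei, Zhang and Zhu (2024) prove a matching low-degree lower bound for recovery. These results correspond to the corners $H=1$, $G\in\{1,T\}$ of our problem. Hypergraphic planted clique is used for tensor problems by Zhang and Xia (2018) and Luo and Zhang (2022). Our reduction uses the partite version and the rotation technique of Brennan and Bresler (2020).

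### 1.2 List of contributions

Firstly, Theorem 1 gives an online polynomial-time algorithm for the model of Definition 1. It adapts to arbitrary change points and switches, and it tolerates drift within segments. For cumulative loss, this removes the restriction to boundedly many segments, together with the monotonicity and spectral conditions.

Secondly, we develop a way to compare two nodes while other nodes move and the edge chains remember earlier memberships. Combined with a procedure that learns directions in layer space, it lowers the cost of a switch from $\sqrt L$ to $1+\sqrt{LG/H}$ when $G\le H$, up to logarithmic factors.

Lastly, Theorem 3 gives the matching lower bound by an average-case reduction, for $K\ge4$ and polynomially bounded $L$ and $T$. It is conditional on Conjecture 1. All our other results are unconditional.

### 1.3 Notation and organization

Write $[p]=\{1,\dots,p\}$ and $\lambda=\log(nLT)$. The Euclidean norm of any array is $\|\cdot\|$, and $\|\cdot\|_{\rm op}$ is the operator norm. The entrywise product is $\circ$, and $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. Constants $c,C>0$ depend only on $K,\alpha,c_0$ from Definition 1 and may change between lines. Running times count real arithmetic, eigendecompositions and Gaussian sampling in the usual way.

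Section 2 gives the algorithm and its guarantee, Section 3 the lower bounds, and Section 4 a discussion. The appendices contain the proofs.

## 2 Online transition tensor estimation under non-stationarity

**Definition 1 (AR(1)-MSBM with switching memberships).** Fix $K\ge2$, $\alpha>0$ and $c_0\in(0,1/2)$. For $t\in[T]$, let $z^t\in[K]^n$ assign at least $\alpha n$ nodes to each community. Let $B^t_{ab}=B^t_{ba}\in[c_0,1-c_0]^{2L}$ have coordinates $(l,x)\in[L]\times\{0,1\}$. The edge processes $(A^t_{ijl})_{t=0}^T$, for $i\le j$ and $l\in[L]$, are independent Markov chains on $\{0,1\}$ with $\mathbb P(A^0_{ijl}=1)\in[c_0,1-c_0]$ and
$$
\mathbb P(A^t_{ijl}\ne x\mid A^{t-1}_{ijl}=x)=B^t_{z_i^tz_j^t}(l,x).
$$
This probability is denoted by $\boldsymbol\Theta^t_{ijl}$ for $x=0$ and by $\boldsymbol\Delta^t_{ijl}$ for $x=1$. We set $A^t_{jil}=A^t_{ijl}$.

A *switch* is a pair $(i,t)$ with $z_i^t\ne z_i^{t-1}$. A sequence has $G$ *segments* if it is constant on each of $G$ intervals partitioning $[T]$. For $1\le G\le T$ and $0\le S\le n(T-1)$, let $\mathcal P(G,S)$ be the class of models with at most $S$ switches in which $(B^t)$ has at most $G$ segments. The loss is
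$$
\mathcal L=\sum_{t=1}^T\big(\|\widehat{\boldsymbol\Theta}^t-\boldsymbol\Theta^t\|^2+\|\widehat{\boldsymbol\Delta}^t-\boldsymbol\Delta^t\|^2\big).
$$
An estimator is *online* if its output at time $t$ uses only $A^0,\dots,A^t$. Define
$$
H=1+S/n,\qquad \Psi=\min\{\sqrt{G(G+H)},\sqrt{HT}\},\qquad \mathcal R=nH+GL+n\sqrt L\,\Psi .
$$

### 2.1 An online adaptive learning algorithm

Algorithm 1 consists of the three stages below. It learns directions in layer space that distinguish communities, finds a neighbourhood of similar nodes for each node, and averages transitions between neighbourhoods. Its inputs are $T,K,\alpha,c_0$. The constants $r_0,C_1,C_2$ are sufficiently large and depend only on $K,\alpha,c_0$.

Several ingredients are adapted from earlier work: neighbourhood smoothing (Zhang, Levina and Zhu, 2017), spectral filtering (Diakonikolas et al., 2016), learning a list of candidates (Charikar, Steinhardt and Valiant, 2017), and the selection rules of Lepski (1990) and Yatracos (1985).

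**Node splitting.** Partition the nodes at random into $6K^2+9$ groups whose sizes differ by at most one. Let $n_0$ be the smallest size. Run the procedure for every choice of two groups, whose members are called *targets*. Each run estimates the parameters between its targets, so the runs cover all pairs of nodes.

The other groups are trimmed at random to size $n_0$. A *fresh* group is one not yet used in the current run. The product of two trimmed groups is the disjoint union of $n_0$ perfect matchings, obtained by cyclic shifts.

**Matched contrasts.** For distinct nodes $i,j,k$ and an interval $I$, let $w_{ij,k}(I)\in\mathbb R^{2L}$ have coordinates
$$
|I|^{-1/2}\sum_{t\in I}\mathbb 1\{A^{t-1}_{ikl}=A^{t-1}_{jkl}=x\}\big(\mathbb 1\{A^t_{ikl}\ne x\}-\mathbb 1\{A^t_{jkl}\ne x\}\big).
$$
This vector has mean zero whenever $i$ and $j$ share a community throughout $I$, whatever their earlier memberships.

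A *probe* $\omega$ consists of an interval $J$, a subspace $\mathcal V\subseteq\mathbb R^{2L}$ and a partition $\mathcal I$ of $J$ into *slices*. The partition is either $\{J\}$, called *pooled*, or the partition into single times. Put
$$
w^\omega_{ij,k}=(P_{\mathcal V}w_{ij,k}(I))_{I\in\mathcal I},\qquad \tau_\omega=C_1\lambda\sqrt{\max(1,|\mathcal I|\dim\mathcal V)}.
$$
For a group $U$, let $\Gamma^U_{ij}$ be the $U\times U$ matrix with zero diagonal and off-diagonal entries $\langle w^\omega_{ij,k},w^\omega_{ij,k'}\rangle$.

**Comparing two nodes.** This subroutine takes a probe $\omega$ and three groups $U_1,U_2,U_3$. Let $\eta=\alpha^2/24$. For each cyclic matching of $U_1$ with $U_2$, give every matched pair $p$ the weight $X_p=1$. While the largest eigenvalue of $\sum_pX_p\Gamma_p^{U_3}$ exceeds $n_0\tau_\omega/\eta$, take a corresponding unit eigenvector $u$ and update
$$
s_p=(u^\top\Gamma_p^{U_3}u)_+,\qquad X_p\leftarrow X_p\Big(1-\frac{s_p}{\max_{p':X_{p'}>0}s_{p'}}\Big).
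$$
Each update sets a positive weight to zero, so there are at most $n_0$ updates per matching. The final weights form a matrix $X\in[0,1]^{U_1\times U_2}$, whose rows we denote by $X_k$. For $i,j$ outside the three groups, return
$$
\widehat D_{ij}(\omega)=\max_{k\in U_1}\ n_0^{-1}X_k^\top\Gamma^{U_2}_{ij}X_k .
$$

**Stage I: learning layer directions.** For each interval $J_0$ observed so far, build a list $\mathfrak V(J_0)$ of subspaces. Start with the zero subspace and perform $K^2$ rounds. Each round uses fresh groups $P,P',P''$ and three fresh groups for the subroutine. The same groups serve all $J_0$.

In each round, enumerate a subspace $\mathcal V$ from the previous list, a length $h\le|J_0|$, a power of two $\vartheta\in[1,20KnLT]$, a cyclic matching of $P$ with $P'$, and a set of at most $r_0$ layers. For each choice, proceed as follows.

1. Cut $J_0$ into $\lfloor|J_0|/h\rfloor$ windows of length $h$, discarding the remainder.
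2. For a matched pair $p$ and a window $I$, *retain* $(p,I)$ if $\widehat D_p(\omega)\le\vartheta$ for every pooled probe with subspace $\mathcal V$ and interval inside $I$.
3. Sum $w_{p,k}(I)w_{p,k}(I)^\top$ over retained $(p,I)$ and $k\in P''$. Set the $2\times2$ diagonal block of each layer to zero, and call the result $\widehat\Sigma$.
4. Add to the list the span of $\mathcal V$, the coordinates of the chosen layers, and the eigenvectors for the $\min(r_0,2L)$ largest eigenvalues of $\widehat\Sigma$.

The lists have polynomial size, and their members have dimension at most $3r_0K^2$.

**Stage II: neighbourhood selection.** Use three fresh groups for the subroutine. Consider all probes whose subspace is $\mathbb R^{2L}$, or belongs to $\mathfrak V(J_0)$ for some $J_0$ ending before the probe begins. A pair *passes* an interval if $\widehat D_{ij}(\omega)\le\tau_\omega$ for all such probes inside that interval.

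Take fresh groups $R_1,\dots,R_4$. For a target $i$, a time $t$ and $v\in[4]$, find the smallest $s\le t+1$ such that $(i,j)$ passes $[s,t]$ for at least $\alpha n_0/2$ nodes $j\in R_v$. Call this set of nodes $N^t_{i,v}$. The empty interval $s=t+1$ always qualifies.

**Stage III: estimation.** For targets $i,j$, consider the layer-$l$ edges between $N^t_{i,1}$ and $N^t_{j,2}$ that are in state $x$ at time $t-1$. Let $y^t_{ij}(l,x)$ be the fraction that change state at time $t$, or zero if there are no such edges. Define $y'^{\,t}_{ij}$ in the same way from $N^t_{i,3}$ and $N^t_{j,4}$.

For every target pair, every $s\le t$ and every $h\le t-s+1$, cut $[s,t]$ into windows $I$ of length $h$. Form the matrix with rows $h^{-1/2}\sum_{u\in I}y'^{\,u}_{ij}$, and record the span of its leading $\min(K^2,2L)$ right singular vectors. Let $\mathfrak U^t$ be the resulting list, and define the seminorm
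$$
|v|_t=\max_{\mathcal U,\mathcal U'\in\mathfrak U^t}\|P_{\mathcal U+\mathcal U'}v\|.
$$
For a target pair, let $\bar y_r$ be the average of its last $r$ vectors $y^u_{ij}$. Put $\sigma=C_2\sqrt\lambda/n$, and let $\hat r$ be the largest $r\le t$ with
$$
|\bar y_r-\bar y_{r'}|_t\le4\sigma/\sqrt{r'}\quad\text{for all }r'\le r.
$$
Among the vectors $P_{\mathcal U}\bar y_{\hat r}$ with $\mathcal U\in\mathfrak U^t$, choose one closest to $\bar y_{\hat r}$ in $|\cdot|_t$. Its coordinates, clipped to $[0,1]$, are $\widehat{\boldsymbol\Theta}^t_{ijl}$ and $\widehat{\boldsymbol\Delta}^t_{ijl}$.

### 2.2 Theoretical guarantees of Algorithm 1

**Theorem 1.** *Let the data follow Definition 1 with at most $S$ switches, and let $n\ge C\lambda$. Algorithm 1 is online and runs in time $(nLT)^C$. With probability at least $1-(nLT)^{-3}$, for every $G$ and every sequence $(\widetilde B^t)$ with entries in $[0,1]$ and $G$ segments,*
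$$
\mathcal L\le C\lambda^4\Big\{\mathcal R+n^2\sum_{t=1}^T\|B^t-\widetilde B^t\|^2\Big\}.
$$
*In particular, $\sup_{\mathcal P(G,S)}\mathbb E\mathcal L\le C\lambda^4\mathcal R$.*

The algorithm knows neither $G$ nor $S$. Communities may be indistinguishable for long periods, segments may last one step, and all nodes may switch at once. The second term accounts for drift within segments.

## 3 Statistical and computational lower bounds

### 3.1 Minimax risk

The next result is an autoregressive multilayer counterpart of the rates of Pensky (2019). It serves as the benchmark without computational constraints.

**Proposition 2.** *If $\alpha\le1/(3K)$ and $n\ge C$, then*
$$
c(nH+GL)\le\inf\ \sup_{\mathcal P(G,S)}\mathbb E\mathcal L\le C\lambda(nH+GL),
$$
*where the infimum is over all estimators, including offline ones.*

### 3.2 Polynomial-time risk

Divide $N$ vertices into $k$ known parts of equal size. Under the null hypothesis, each $d$-subset is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also chosen uniformly from each part, and all $d$-subsets of the chosen vertices become hyperedges. We use the following form of the partite hypergraphic planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

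**Conjecture 1.** *Fix $d\ge3$ and $\gamma'>0$. No randomized polynomial-time test has both error probabilities tending to zero along a sequence with $N\to\infty$ and $k\le N^{1/2-\gamma'}$.*

**Theorem 3.** *Assume Conjecture 1, $K\ge4$ and $\alpha\le1/(3K)$. Let $L,T,G,S$ be polynomial-time computable functions of $n$, with $L,T\le n^{O(1)}$. For every $\gamma>0$, no randomized polynomial-time estimator, online or offline, satisfies*
$$
\sup_{\mathcal P(G,S)}\mathbb E\mathcal L\le n^{-\gamma}\mathcal R\quad\text{for all large }n.
$$

Under these assumptions, Theorems 1 and 3 identify $\mathcal R$ as the polynomial-time risk up to subpolynomial factors. The hard instances have independent snapshots. Hence neither autoregressive dependence nor the online constraint changes the exponent.

Suppose that memberships never change and $G\le\sqrt T$. The minimax risk is then $n+GL$, whereas the polynomial-time risk is $G(n\sqrt L+L)$, or $G$ times its stationary value. In the worst case, an efficient learner gains no power of $n$ from knowing that the communities survive every change point.

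Membership turnover can close the gap. For $L\le n$, the formula gives $\mathcal R\asymp nH+GL$ exactly when $H\gtrsim GL$ or $G^2L\gtrsim n^2HT$.

## 4 Discussion

Change points and switches contribute additively to the minimax risk, but they interact in the polynomial-time risk. Several questions remain.

Firstly, Algorithm 1 stores the full history, and the exponent of its running time is large. A practical procedure with the same guarantee would be valuable. Secondly, the reduction does not cover $K=2$ or $K=3$, and we do not claim that the drift term in Theorem 1 is optimal. Lastly, sparse networks, small communities, growing $K$ and dependence between different edges lie outside our analysis.

## References

- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*. arXiv:2005.08099.
- Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.
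- Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *STOC*.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.
- Jiang, B., Li, J. and Yao, Q. (2023). Autoregressive networks. *J. Mach. Learn. Res.*
- Lee, J., Li, T. and Rothman, A. J. (2026). Nonparametric estimation of time-varying network connections by multi-stage smoothing. arXiv:2605.06862.
- Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.*
- Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.* arXiv:2311.07773.
- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
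- Lin, K. Z. and Lei, J. (2024). Dynamic clustering for heterophilic stochastic block models with time-varying node memberships. arXiv:2403.05654.
- Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures: statistical optimality and computational limits. *Ann. Statist.*
- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*
- Pensky, M. (2019). Dynamic network models and graphon estimation. *Ann. Statist.* arXiv:1607.00673.
- Pensky, M. and Zhang, T. (2019). Spectral clustering in the dynamic stochastic block model. *Electron. J. Stat.* arXiv:1705.01204.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, F., Xu, H. and Yu, Y. (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
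- Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory*.
- Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*.

# Appendices

## A Technical details for results in Section 2

Appendix A.1 states the auxiliary results, Appendix A.2 deduces Theorem 1, and Appendix A.3 proves the auxiliary results.

### A.1 Additional results

"With high probability" means with failure probability at most any prescribed negative power of $nLT$, provided $C_1$, $C_2$ and $n/\lambda$ are large enough. We intersect polynomially many such events. Constants are chosen in the following order: $\epsilon$ below, then $r_0$, then $C_1$ and $C_2$, and finally $C_*$ in Proposition 7.

**Epochs.** Fix a small $\epsilon\le\alpha/4$ with $\epsilon n\le n_0$. Partition $[T]$ greedily into maximal intervals, called *epochs*, each having at most $\epsilon n$ switches between its consecutive times. There are at most $H/\epsilon$ epochs.

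A node is *stable* in an epoch if its label is constant there. By Hoeffding's inequality for sampling without replacement, with high probability every group contains at least $\alpha n_0/2$ stable nodes of each community in each epoch. We condition on such groups.

Choose an integer $\ell\le C\lambda$ with $2(1-2c_0)^\ell\sqrt{2LT}\le1/n$. The first $\ell$ times of an epoch form its *burn-in*. An interval is *regular* if it is a single time, or if it lies in one epoch and avoids its burn-in.

Write $B_a=(B_{ac})_{c\in[K]}$. For nodes $i,j$ and communities $a,b$, put
$$
D_{ij}^2(J)=\sum_{t\in J}\|B^t_{z_i^t}-B^t_{z_j^t}\|^2,\qquad D_{ab}^2(J)=\sum_{t\in J}\|B^t_a-B^t_b\|^2 .
$$
Given a sequence $(\widetilde B^t)$, put $\Omega(J)=\sum_{t\in J}\|B^t-\widetilde B^t\|^2$.

A random vector $w$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\langle v,w-\mathbb Ew\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$.

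**Lemma 4.** *For disjoint intervals $I_1,\dots,I_m$, the vector $(w_{ij,k}(I_s))_{s\le m}$ is $C$-sub-Gaussian. Moreover,*
$$
\mathbb Ew_{ij,k}(I)=|I|^{-1/2}\sum_{t\in I}\pi^t_{ijk}\circ\big(B^t_{z_i^tz_k^t}-B^t_{z_j^tz_k^t}\big),\tag{1}
$$
*where $\pi^t_{ijk}(l,x)=\mathbb P(A^{t-1}_{ikl}=x)\,\mathbb P(A^{t-1}_{jkl}=x)\in[c_0^2,1]$. In particular, $\|\mathbb Ew_{ij,k}(I)\|\le D_{ij}(I)$.*

**Lemma 5.** *Let $w_k\in\mathbb R^d$ be independent and $C$-sub-Gaussian, with means $q_k$. Each of the following holds with probability at least $1-4e^{-y}$.*

*(i) If all $q_k=0$ and $M$ is a fixed matrix with zero diagonal, then*
$$
\Big|\sum_{k,k'}M_{kk'}\langle w_k,w_{k'}\rangle\Big|\le C\big(\sqrt{dy}\,\|M\|+y\|M\|_{\rm op}\big).
$$

*(ii) Fix $u$ with $\|u\|\le1$, and put $\bar q=\sum_ku_kq_k$ and $Q=\max_{k:u_k\ne0}\|q_k\|$. Then*
$$
\Big|\sum_{k\ne k'}u_ku_{k'}\big(\langle w_k,w_{k'}\rangle-\langle q_k,q_{k'}\rangle\big)\Big|\le C\big\{\sqrt y\,(\|\bar q\|+Q)+\sqrt{dy}+y\big\}.
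$$

The weights in (1) depend on the membership histories. A useful layer direction must therefore work for all possible weights.

**Definition 2.** Let $c_1=c_0^4/(2\sqrt K)$. A subspace $\mathcal V$ *separates* $a,b$ for an array $\widetilde B$ if there are a community $c$ and a vector $y\in\mathcal V$ with $\|y\|\le1$ such that
$$
\langle y,\pi\circ(\widetilde B_{ac}-\widetilde B_{bc})\rangle\ge c_1\|\widetilde B_a-\widetilde B_b\|\quad\text{for all }\pi\in[c_0^2,1]^{2L}.
$$
It has *resolution* $\delta$ if it separates every pair with $\|\widetilde B_a-\widetilde B_b\|>\delta$.

The full space has resolution zero: take $y$ parallel to the longest of the vectors $\widetilde B_{ac}-\widetilde B_{bc}$.

**Proposition 6.** *Let $\omega$ have interval $J$ and a subspace $\mathcal V$ independent of the edges used by the subroutine. With high probability, both statements below hold.*

*(i) $\widehat D_{ij}(\omega)\le\tau_\omega+nD_{ij}^2(J)$.*

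*(ii) Suppose that $J$ is regular and that the labels of $i,j$ are constant on $J$. Let $(\widetilde B^t)$ be any sequence that is constant on each slice, and suppose that $\mathcal V$ has resolution $\delta$ for every $\widetilde B^t$ with $t\in J$. Then*
$$
nD_{ij}^2(J)\le C\big\{(\widehat D_{ij}(\omega))_++\tau_\omega+n\Omega(J)+n|J|\delta^2\big\},
$$
*where $C$ does not depend on $r_0$ or $C_1$.*

By (i), a useless subspace in the list cannot make two nodes of one community fail in Stage II. It is therefore enough that the list contains one good subspace.

**Proposition 7.** *With high probability the following holds. Let $J_0$ be any interval, meeting $H_0$ epochs, and let $\widetilde B^t=\widetilde B$ on $J_0$, with entries in $[0,1]$. Some member of $\mathfrak V(J_0)$ has resolution $\delta_*$ for $\widetilde B$, where*
$$
|J_0|\delta_*^2=C_*\Big\{\Omega(J_0)+\lambda^2\Big(\frac{H_0+\sqrt{LH_0}}n+\frac L{n^2}\Big)\Big\}.
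$$

### A.2 Proof of Theorem 1

All enumerations have polynomial size and use only data already observed. It remains to bound the loss.

Fix $(\widetilde B^t)$ with segments $\mathcal S_1,\dots,\mathcal S_G$. None of the high-probability events depends on this choice. Write $\Omega=\Omega([T])$. Let $H_g$ be the number of epochs meeting $\mathcal S_g$, so that $\sum_gH_g\le G+H/\epsilon$.

**Step 1: pairs that pass are close.** For an epoch $e$, consider the intervals $J$ inside it and the Stage II pairs $(i,j)$ that pass $J$ and have constant labels on $J$. Let $\phi_e$ be the largest resulting value of $D_{ij}^2(J)$. We claim that
$$
n^2\sum_e\phi_e\le C\lambda^3(\mathcal R+n^2\Omega).\tag{2}
$$

First apply Proposition 6(ii) with the full space, $\delta=0$, and $(B^t)$ itself as the approximating sequence. Use one probe for each burn-in time in $J$, and one probe with single-time slices for the rest of $J$. If the epoch has length $T_e$, this gives $n\phi_e\le C\lambda\sqrt L(\ell+\sqrt{T_e})$. By Cauchy–Schwarz,
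$$
n^2\sum_e\phi_e\le C\lambda^2n\sqrt{LHT}.\tag{3}
$$

For a second bound, let $s$ be the first time of $\mathcal S_g$. Divide the segment into $\{s\}$ and the blocks $\mathcal S_g\cap[s+2^v,s+2^{v+1})$ for $v\ge0$. Use the full space at time $s$. On a nonempty block $v$, use the subspace that Proposition 7 supplies for $J_0=[s,s+2^v)$. The block is no longer than $J_0$. Its length times the squared resolution is therefore at most
$$
C\big\{\Omega(\mathcal S_g)+\lambda^2(H_g+\sqrt{LH_g})/n+\lambda^2L/n^2\big\}.
$$

Cut $[T]$ at all block and epoch boundaries, and separate all burn-in times. This gives at most $C\lambda(G+H)$ regular pieces. In each epoch, apply Proposition 6(ii) with pooled probes to the intersections of these pieces with an interval attaining $\phi_e$. The thresholds are at most $C\lambda$, except for at most $G$ thresholds of size $C\lambda\sqrt L$. Each segment has at most $C\lambda$ blocks, so
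$$
n^2\sum_e\phi_e\le C\lambda^3\Big\{n^2\Omega+n(G+H)+n\sqrt L\sum_g\sqrt{H_g}+GL\Big\}.
$$
Since $\sum_g\sqrt{H_g}\le C\sqrt{G(G+H)}$, this bound and (3) prove (2).

**Step 2: the neighbourhoods have small bias.** Define
$$
b_i^t=\sum_{v=1}^4|N^t_{i,v}|^{-1}\sum_{j\in N^t_{i,v}}D_{ij}^2(\{t\}).
$$
For a target $i$ and $j\in R_v$, divide each epoch into maximal runs on which both labels are constant. An epoch has at most $3n^2$ runs over all pairs.

Consider a run starting at $s$, and let $t$ be its last time with $j\in N^t_{i,v}$, if there is one. By Proposition 6(i), the pair $(i,j')$ passes $[s,t]$ for every stable $j'\in R_v$ in the community of $i$. There are at least $\alpha n_0/2$ such nodes, so the interval selected in Stage II contains $[s,t]$. Hence $(i,j)$ passes $[s,t]$, and $D_{ij}^2([s,t])\le\phi_e$.

All neighbourhoods have size at least $cn$. It follows that $\sum_{i,t}b_i^t\le Cn\sum_e\phi_e$. With $\beta_{ij}^t=b_i^t+b_j^t+\|B^t-\widetilde B^t\|^2$, inequality (2) gives
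$$
\beta:=\sum_{i,j,t}\beta^t_{ij}\le C\lambda^3(\mathcal R+n^2\Omega).\tag{4}
$$

**Step 3: the local averages.** The neighbourhoods are independent of the edge processes in $R_1\times R_2$ and $R_3\times R_4$. Condition on them. By Hoeffding's inequality, with high probability each state occupies at least a $c_0/2$ fraction of the edges in every neighbourhood product, layer and time.

Put $\tilde\theta^t_{ij}=\widetilde B^t_{z_i^tz_j^t}$. Subtracting the conditional mean given the past yields, on this event,
$$
y^t_{ij}=\tilde\theta^t_{ij}+e^t_{ij}+\zeta^t_{ij},\qquad\|e^t_{ij}\|^2\le C\beta^t_{ij}.\tag{5}
$$
The bound follows from Jensen's inequality in each coordinate, together with
$$
\|B^t_{z^t_{i'}z^t_{j'}}-B^t_{z^t_iz^t_j}\|\le D_{ii'}(\{t\})+D_{jj'}(\{t\}).
$$
Define a coordinate of $\zeta^t_{ij}$ to be zero when its occupancy condition fails. Then $(\zeta^t_{ij})_t$ is a martingale difference sequence whose terms are conditionally $C/n$-sub-Gaussian. The same statements hold for $y'$.

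The list $\mathfrak U^t$ is independent of the edges in $R_1\times R_2$, and its members have bounded dimension. Nets of unit spheres and a union bound therefore give, with high probability,
$$
\Big|\sum_{u\in I}\zeta^u_{ij}\Big|_t\le\sigma\sqrt{|I|}\quad\text{for all }i,j,t\text{ and intervals }I\subseteq[t].\tag{6}
$$
Likewise, the noise part of every $m\times2L$ matrix formed in Stage III has squared operator norm at most $C\sigma^2(m+L)$.

**Step 4: the list $\mathfrak U^t$ contains accurate subspaces.** Let $t\in\mathcal S_g$, and let $s$ be the start of that segment. Put $T_0=t-s+1$ and $\bar\beta_g=n^{-2}\sum_{i,j}\sum_{u\in\mathcal S_g}\beta^u_{ij}$. Choose $h=\max(1,\lfloor T_0/(2H_g)\rfloor)$. There are $m\le4H_g$ windows. At least half of them lie inside an epoch, and $mh\ge T_0/2$.

Fix communities $a,b$. A uniformly random target pair has labels $(a,b)$ throughout an expected fraction at least $c$ of the windows. With probability at least $c/2$, this fraction is at least $c/2$. By Markov's inequality, some such pair also satisfies $\sum_{u\in\mathcal S_g}\beta^u_{ij}\le C\bar\beta_g$.

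Let $M$ be the Stage III matrix of this pair, and let $\mathcal U$ be the recorded subspace. Let $M_0$ be the same matrix formed from $\tilde\theta_{ij}$. Since $\operatorname{rank}M_0\le K^2$, Weyl's inequality and Step 3 give
$$
\|M_0(I-P_{\mathcal U})\|^2_{\rm op}\le4\|M-M_0\|^2_{\rm op}\le C\{\bar\beta_g+\sigma^2(H_g+L)\}.
$$
At least $cm$ rows of $M_0$ equal $\sqrt h\,\widetilde B^t_{ab}$. Consequently,
$$
\min_{\mathcal U\in\mathfrak U^t}\operatorname{dist}^2(\widetilde B^t_{ab},\mathcal U)\le d_t^2:=\frac{C\{\bar\beta_g+\sigma^2(H_g+L)\}}{t-s+1}.\tag{7}
$$

**Step 5: selection.** Fix a target pair and omit its indices. Let $r_t$ be the length of the longest interval ending at $t$ on which $\tilde\theta$ is constant. Put $m_t=\max_rr^{-1}\sum_{t-r<u\le t}\|e^u\|$. By (5) and (6),
$$
|\bar y_r-\tilde\theta^t|_t\le m_t+\sigma/\sqrt r\qquad(r\le r_t).
$$
If $m_t\le\sigma$, then $r_*=\min(r_t,\lfloor\sigma^2/m_t^2\rfloor)$ satisfies the window rule. Hence $\hat r\ge r_*$ and $|\bar y_{\hat r}-\tilde\theta^t|_t\le6\sigma/\sqrt{r_*}$. If $m_t>\sigma$, comparison with $r'=1$ gives the bound $6m_t$. In both cases,
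$$
a_t:=|\bar y_{\hat r}-\tilde\theta^t|_t\le9(m_t+\sigma/\sqrt{r_t}).
$$

Let $v_*$ be the candidate from a subspace satisfying (7) for $\tilde\theta^t$, and let $\hat v$ be the selected candidate. Then $\|v_*-\tilde\theta^t\|\le a_t+d_t$. The difference $\hat v-v_*$ lies in a sum of two listed subspaces, so
$$
\|\hat v-v_*\|=|\hat v-v_*|_t\le2|v_*-\bar y_{\hat r}|_t\le4a_t+2d_t .
$$
Therefore $\|\hat v-\tilde\theta^t\|\le5a_t+3d_t$.

The discrete Hardy–Littlewood maximal inequality gives $\sum_tm_t^2\le C\sum_t\|e^t\|^2$. Over all target pairs, $\tilde\theta$ has at most $n^2G+2nS$ intervals of constancy. Each contributes at most $C\lambda$ to $\sum_t1/r_t$. Summing these bounds and (7), and passing from $\widetilde B$ to $B$, the loss of one run is at most
$$
C\{n^2\Omega+\lambda\beta+\lambda^2(GL+H)\}.
$$
There are boundedly many runs, so (4) proves the high-probability bound. The expectation bound follows because $\mathcal L\le2n^2LT$. ∎

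### A.3 Proofs for Appendix A.1

#### A.3.1 Proof of Lemma 4

Conditioning on time $t-1$ gives (1). Every state has probability at least $c_0$, which gives the range of the weights. The norm bound follows from Cauchy–Schwarz.

In one layer, $Z_t=(A^t_{ikl},A^t_{jkl})$ is a Markov chain whose kernels contract total variation by the factor $\kappa=1-4c_0^2$. The contribution of this layer to a linear functional with coefficients $v$ has the form $\sum_tf_t(Z_{t-1},Z_t)$. Here $|f_t|\le a_t$ and $\sum_ta_t^2\le\|v_l\|^2$, where $v_l$ is the part of $v$ in that layer.

Set $a_0=0$. The Doob martingale increment at time $s\ge0$ is bounded by $2a_s+2\sum_{t>s}\kappa^{t-s-1}a_t$. By Young's convolution inequality, the squares of these bounds sum to at most $C\|v_l\|^2$. Hoeffding's lemma and independence across layers complete the proof. ∎

#### A.3.2 Proof of Lemma 5

For (i), decoupling (Vershynin, 2018, Section 6.1) bounds the moment generating function by that of $4\sum M_{kk'}\langle w_k,w'_{k'}\rangle$, where $(w'_k)$ is an independent copy. Condition on each family in turn and use the sub-Gaussian bound. This replaces both families by standard Gaussian vectors, at the cost of a constant factor in the exponent. At argument $s$, the resulting bound is
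$$
\det(I-Cs^2M^\top M)^{-d/2}\le\exp(C's^2d\|M\|^2),\qquad|s|\le c/\|M\|_{\rm op}.
$$
Chernoff's inequality gives (i).

For (ii), apply (i) to the centred vectors and the off-diagonal part of $uu^\top$. The remaining term is $2\sum_ku_k\langle w_k-q_k,\bar q-u_kq_k\rangle$, which is $C(\|\bar q\|+Q)$-sub-Gaussian. ∎

#### A.3.3 Proof of Proposition 6

Condition on $\mathcal V$, write $\tau=\tau_\omega$, and omit the argument $J$. For a given pair, let $q_k$ be the mean of its contrast $w^\omega$ with node $k$. By Lemmas 4 and 5(ii), for any $u$ with $\|u\|\le1$ that is independent of these contrasts, with high probability
$$
\tfrac12\|\bar q\|^2-2Q^2-\tau\le u^\top\Gamma u\le2\|\bar q\|^2+Q^2+\tau.\tag{8}
$$
The matrix $X$ uses no edge meeting $i$ or $j$. Thus (8) applies to $\Gamma^{U_2}_{ij}$ with $u=n_0^{-1/2}X_k$. Since $Q\le D_{ij}$ and $\|\bar q\|\le\sqrt{n_0}\,D_{ij}$, part (i) follows.

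For (ii), put $\rho^2=\Omega(J)+|J|\delta^2+\tau/n$. Stability refers to the epoch containing $J$.

**Step 1: a bound valid for all weights.** For weights $\pi^t\in[c_0^2,1]^{2L}$ and $g=(g^t)_{t\in J}$, define
$$
\Pi g=\Big(|I|^{-1/2}P_{\mathcal V}\sum_{t\in I}\pi^t\circ g^t\Big)_{I\in\mathcal I}.
$$
These operators are contractions, and they form a convex set. Let $g_{ab,c}=(B^t_{ac}-B^t_{bc})_{t\in J}$ and $c_2=c_1/\sqrt K$. We claim that for each $a,b$ there is a community $c$ such that
$$
\|\Pi g_{ab,c}\|\ge c_2D_{ab}-5\rho\quad\text{for every }\Pi.\tag{9}
$$

Let $d_I$ be the value of $\|\widetilde B^t_a-\widetilde B^t_b\|$ on slice $I$. The triangle inequality gives
$$
\Big(\sum_{I:d_I>\delta}|I|d_I^2\Big)^{1/2}\ge D_{ab}-3\rho.
$$
Definition 2 assigns a community to each slice in this sum. Choose $c$ so that its slices carry at least a $1/K$ fraction of the sum. Time averages of weights remain in $[c_0^2,1]^{2L}$. Hence the left side of (9), with $\widetilde B$ in place of $B$, is at least $c_2(D_{ab}-3\rho)$. Returning to $B$ costs at most $2\rho$, which proves (9).

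**Step 2: equal labels keep their weight.** Fix a matching, and let $\mathcal N$ consist of its pairs whose labels agree throughout $J$. Their contrasts are independent and centred.

For $\mathcal N'\subseteq\mathcal N$ and a unit vector $u$, apply Lemma 5(i) to $\sum_{p\in\mathcal N'}u^\top\Gamma_p^{U_3}u$. The coefficient matrix is block diagonal, with Euclidean norm at most $\sqrt{n_0}$ and operator norm at most one. Take $y$ of order $n_0+\lambda$, and use a union bound over $\mathcal N'$ and a $1/4$-net of the sphere. With high probability,
$$
\sum_{p\in\mathcal N}(u^\top\Gamma_p^{U_3}u)_+\le n_0\tau\quad\text{for all unit }u.
$$
At every update, $\sum_pX_ps_p>n_0\tau/\eta$. At most an $\eta$ fraction of the weight removed therefore comes from $\mathcal N$. Summing over updates and matchings,
$$
\sum_{k_0,k\text{ stable, with equal labels}}(1-X_{k_0k})\le\eta n_0^2.\tag{10}
$$

**Step 3: distant labels lose their weight.** Let $u_c$ be $n_0^{-1/2}$ times the indicator of the stable nodes of community $c$ in $U_3$. Call a pair stable if both its nodes are stable. We show that every $p\in U_1\times U_2$ satisfies
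$$
\sum_{c\in[K]}u_c^\top\Gamma_p^{U_3}u_c\ge c'nD_p^2\,\mathbb 1\{p\text{ stable}\}-Cn\rho^2\tag{11}
$$
for a constant $c'>0$.

Let $\bar q_c$ and $Q_c$ be the quantities in (8) for $u_c$. If $p$ has constant labels $a,b$ on $J$, then $\bar q_c$ is a multiple, by at least $\alpha\sqrt{n_0}/2$, of some $\Pi g_{ab,c}$. By (9),
$$
nD_p^2\le C\big(\max_c\|\bar q_c\|^2+n\rho^2\big).\tag{12}
$$

If $J$ is a single time, all pairs have constant labels and $Q_c\le D_p$. Then (8) and (12) give (11) for large $n$.

Otherwise, $J$ avoids the burn-in. Let $k,k'$ be stable nodes of one community. The edges from any third node to $k$ and to $k'$ have identical kernels throughout the epoch, even if that node switches. After the burn-in, their marginal laws differ by at most $(1-2c_0)^\ell$.

By (1) and the choice of $\ell$, we obtain $\|q_k-q_{k'}\|\le1/n$. Hence $Q_c\le Cn^{-1/2}\|\bar q_c\|+1/n$. Now (8) gives
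$$
u_c^\top\Gamma_p^{U_3}u_c\ge\tfrac14\|\bar q_c\|^2-2\tau
$$
for every pair, stable or not. Together with (12), this proves (11).

At termination, $\sum_pX_pu_c^\top\Gamma_p^{U_3}u_c\le n_0\tau/\eta$ in each matching. Multiplying (11) by $X_p$ and summing gives
$$
\sum_{k_0,k\text{ stable}}X_{k_0k}D_{k_0k}^2\le Cn^2\rho^2.\tag{13}
$$

**Step 4: one row of $X$ detects the difference.** Let $a,b$ be the labels of $i,j$, and take the community $c$ from (9). The group $U_1$ has at least $\alpha n_0/2$ stable nodes in this community. By Markov's inequality applied to (10) and (13), one of them, $k_0$, satisfies
$$
\mu:=\sum_{k\text{ stable}}X_{k_0k}\ge\frac{\alpha n_0}2-\frac{6\eta n_0}\alpha=\frac{\alpha n_0}4,\qquad\sum_{k\text{ stable}}X_{k_0k}D_{k_0k}^2\le Cn\rho^2 .
$$
For stable $k$, the symmetry of $B$ gives $\|g_{ab,z_k}-g_{ab,c}\|\le2D_{k_0k}$. There are at most $\epsilon n$ unstable nodes, and each has $\|q_k\|\le D_{ab}$. By convexity, (9) and Cauchy–Schwarz,
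$$
\Big\|\sum_kX_{k_0k}q_k\Big\|\ge\mu(c_2D_{ab}-5\rho)-Cn\rho-\epsilon nD_{ab}.
$$
Choose $\epsilon$ so that $\epsilon n\le c_2\alpha n_0/8$. For $u=n_0^{-1/2}X_{k_0}$, we then have $nD_{ab}^2\le C(\|\bar q\|^2+n\rho^2)$. By (8), $\|\bar q\|^2\le2\widehat D_{ij}+4D_{ab}^2+2\tau$. For large $n$, the term $D_{ab}^2$ is absorbed on the left. This proves (ii). ∎

#### A.3.4 Proof of Proposition 7

Order the pairs of communities by decreasing $\|\widetilde B_a-\widetilde B_b\|$. Suppose that a listed subspace $\mathcal V$ separates all pairs preceding $(a,b)$, and that $\delta:=\|\widetilde B_a-\widetilde B_b\|>\delta_*$. Then $\mathcal V$ has resolution $\delta$. We show that the next round produces a subspace $\mathcal V'\supseteq\mathcal V$ that also separates $a,b$. Induction over the $K^2$ rounds then proves the proposition.

Put $T_0=|J_0|$ and $\Lambda=n^2T_0\delta^2$. Choose
$$
h=\max\big(1,\lfloor T_0/(8\ell H_0)\rfloor\big),\qquad m=\lfloor T_0/h\rfloor,\qquad 5nh\delta^2\le\vartheta\le10nh\delta^2.
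$$
Then $m\le16\ell H_0$ and $mh\ge T_0/2$. If $h>1$, we also have $m\ge8\ell H_0$. For large $C_*$, all probes in this round satisfy $\tau_\omega\le nh\delta^2$. In particular, a suitable $\vartheta$ is among the enumerated thresholds.

For a retained $(p,I)$ and $k\in P''$, let $q_{p,I,k}$ be the mean given by (1). Let $\Sigma$ be the sum of the matrices $q_{p,I,k}q_{p,I,k}^\top$.

**Step 1: the retained signal has bounded trace.** Fix any matching. For each pair, cut the windows at epoch boundaries, at burn-in times and at the switches of that pair. The pieces are regular, and the pair has constant labels on each.

If $h=1$, there are $n_0m$ pieces in total. Otherwise there are at most
$$
n_0\{m+(\ell+1)H_0\}+\epsilon nH_0\le3n_0m.
$$
Applying Proposition 6(ii) to the pieces of retained windows gives
$$
\operatorname{tr}\Sigma\le n_0\sum_{(p,I)\text{ retained}}D_p^2(I)\le C\{nm\vartheta+n^2\Omega(J_0)+\Lambda\}\le C_3\Lambda.\tag{14}
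$$
The constant $C_3$ does not depend on $r_0$, $C_1$ or $C_*$.

**Step 2: the desired direction is retained.** At least $m/2$ windows lie in one epoch and satisfy
$$
\Omega(I)\le4\Omega(J_0)/m\le8h\delta^2/C_*.
$$
In such a window, a stable pair with labels $(a,b)$ has $D_p(I)\le2\sqrt h\,\delta$. It is therefore retained, by Proposition 6(i). Averaging over cyclic matchings, some matching has at least $\alpha^2mn_0/8$ of these combinations $(p,I)$. Use that matching.

Let $g=\widetilde B_{ac}-\widetilde B_{bc}$ have maximal norm over $c$, so that $\|g\|\ge\delta/\sqrt K$. Combine each of these $(p,I)$ with the stable nodes of community $c$ in $P''$. This gives at least $c'mn^2$ means $q_{p,I,k}$, for a constant $c'>0$. By (1), their average is $\sqrt h\,(v+e)$, where
$$
v=\bar\pi\circ g,\qquad\bar\pi\in[c_0^2,1]^{2L},\qquad\|e\|\le6\delta/\sqrt{C_*}.
$$
Jensen's inequality gives
$$
\Sigma\succeq\tfrac12c'n^2T_0(v+e)(v+e)^\top.\tag{15}
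$$

**Step 3: the spectral step finds this direction.** Retention is independent of the edges meeting $P''$, so we may condition on it. Let $\Sigma_0$ be the block-diagonal part of $\Sigma$, with one block per layer.

For a unit vector $x=(x_l)_{l\le L}$ with $x_l\in\mathbb R^2$, apply Lemma 5(ii) across layers with $u_l=\|x_l\|$. The vector for layer $l$ lists the projections of all retained contrasts on $x_l/\|x_l\|$; layers with $x_l=0$ are omitted. These vectors are independent and, by Lemma 4, $C$-sub-Gaussian. Their dimension is at most $n^2m$, and both $\|\bar q\|^2$ and $Q^2$ are at most $\operatorname{tr}\Sigma$. A net argument gives, with high probability for all enumerated choices,
$$
\nu:=\|\widehat\Sigma-(\Sigma-\Sigma_0)\|_{\rm op}\le C\big\{\sqrt{L\lambda\operatorname{tr}\Sigma}+n\sqrt{mL\lambda}+L\lambda\big\}.
$$
For our choice, (14) and the definition of $\delta_*$ yield $\nu\le C_4\Lambda/\sqrt{C_*}$, where $C_4$ does not depend on $C_*$.

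Choose the $\min(r_0,L)$ layers whose blocks of $\Sigma_0$ have the largest traces, and let $\mathcal V'$ be the resulting subspace. Every other block has operator norm at most $\operatorname{tr}\Sigma/r_0$. Since $\widehat\Sigma\preceq\Sigma+\nu I$, every eigenvalue of $\widehat\Sigma$ after the first $r_0$ is at most $\operatorname{tr}\Sigma/r_0+\nu$. Every unit vector $x\perp\mathcal V'$ therefore satisfies
$$
x^\top\Sigma x\le2\operatorname{tr}\Sigma/r_0+2\nu\le\big(2C_3/r_0+2C_4/\sqrt{C_*}\big)\Lambda .
$$
Take $r_0$ large and then $C_*$ large. By (15), $\operatorname{dist}(v,\mathcal V')\le c_1\delta$.

Finally, let $y=P_{\mathcal V'}v/\|g\|$. Then $\|y\|\le1$, and every $\pi\in[c_0^2,1]^{2L}$ satisfies
$$
\langle y,\pi\circ g\rangle\ge\frac{\langle\bar\pi\circ g,\pi\circ g\rangle}{\|g\|}-\operatorname{dist}(v,\mathcal V')\ge c_0^4\|g\|-c_1\delta\ge c_1\delta .
$$
Thus $\mathcal V'$ separates $a,b$. ∎

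## B Technical details for results in Section 3

All lower-bound constructions have $\boldsymbol\Delta^t=1-\boldsymbol\Theta^t$ and fair initial edges. The snapshots are then independent, with edge probabilities $\boldsymbol\Theta^t$.

### B.1 Proof of Proposition 2

**Step 1: lower bounds.** Divide $[T]$ into $\lfloor H\rfloor$ nearly equal intervals. Spread half the nodes evenly over the communities and keep them fixed. In each interval, every other node belongs to community 1 or 2, according to a free bit. Let the edge probability between communities $a,b$ be
$$
\tfrac12+\theta\big(\mathbb 1\{a=1\}+\mathbb 1\{b=1\}\big),\qquad\theta^2=cH/(nLT).
$$
For small $c$, changing one bit gives Kullback–Leibler divergence at most $1/4$. It also changes the probabilities between that node and the fixed nodes by a squared norm bounded below by a constant. These sets of entries are disjoint for different bits. Assouad's lemma gives the bound $cnH$.

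Next, divide $[T]$ into $G$ nearly equal intervals. Give all edges in each interval and layer a common probability $1/2\pm\theta$, with $\theta^2=cG/(n^2T)$. The same argument with these $GL$ bits gives the bound $cGL$.

**Step 2: upper bound.** Restrict the connectivity values to a grid of mesh at most $(nLT)^{-1}$. The logarithm of the number of candidate parameter sequences is at most $C\lambda(nH+GL)$. Some candidate is within squared distance $C$ of the truth. Choose the candidate that minimizes the squared error in predicting $\mathbb 1\{A^t_{ijl}\ne A^{t-1}_{ijl}\}$ from $A^{t-1}_{ijl}$.

For a candidate, let $f^t_{ijl}(x)$ be its error in state $x$, and put $Z=\sum f^t_{ijl}(A^{t-1}_{ijl})^2$. Its criterion exceeds that of the truth by $Z-2M$, where $M$ is the martingale sum of errors times innovations.

By Hoeffding's lemma, $|2M|\le Z/2+y$ with probability at least $1-2e^{-y}$. Each state has conditional probability at least $c_0$, and $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$ for $\xi\in[0,1]$. Hence $Z\ge c_0\|f\|^2/2-y$ with probability at least $1-e^{-y}$.

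Take a union bound with $y=C\lambda(nH+GL)$. The minimizer then has $Z\le Cy$, and so $\|f\|^2\le Cy$. The loss is at most $2n^2LT$ on the exceptional event, which proves the expectation bound. ∎

### B.2 Proof of Theorem 3

Suppose that such an estimator exists, and clip its output to $[0,1]$. By Proposition 2, $nH+GL\le Cn^{-\gamma}\mathcal R$. Its risk is therefore at most $2n^{1-\gamma}\sqrt L\,\Psi$ for large $n$. We construct a test that contradicts Conjecture 1.

**Step 1: dividing the horizon.** We use $F$ blocks, each consisting of $m$ time slices. There are two cases.

- *Dense case, $G\le3H$.* Put $F=\min(G,\lfloor H\rfloor)$ and $m=\lfloor H/F\rfloor$.
- *Sparse case, $G>3H$.* Put $F=\lfloor H\rfloor$ and $m=\lfloor\min\{G/(3F),\sqrt{T/F}\}\rfloor^2$.

In both cases, $1\le Fm\le T$ and $F\sqrt m\ge c\Psi$. Divide $[T]$ into $Fm$ slices with lengths between $h/2$ and $h$, where $h=\lceil T/(Fm)\rceil$.

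**Step 2: from a hypergraph to a Gaussian tensor.** Fix a large integer $r$. Let $b$ be a power of two, and set
$$
n=b^r,\qquad\kappa=\lfloor b^{1-1/r}\rfloor,\qquad D=\kappa b.
$$
Take an instance of order $d$ with $d\kappa$ parts of size $b$, where $d$ is determined in Step 3. For fixed $d$ and $r$, this lies in the range of Conjecture 1.

Arrange the parts into $d$ groups of $\kappa$ parts each. Keep the hyperedges with one vertex in each group. Their indicators form an order-$d$ tensor with side $D$.

We use the Gaussianization of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Let $\mu=1/\log n$, and let $\varphi$ be the standard normal density. Replace each one by an $N(\mu,1)$ variable. Replace each zero by a variable with density proportional to $(2\varphi(y)-\varphi(y-\mu))_+$, drawn by rejection sampling.

The negative part of this function is supported on $y>(\log2)/\mu$, so it has mass at most $e^{-c\log^2n}$. Up to total variation $o(1)$, we therefore obtain a standard Gaussian tensor under the null. Under the alternative, its mean is $\mu v_1\otimes\cdots\otimes v_d$, where each $v_s$ indicates one vertex in each of $\kappa$ parts.

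**Step 3: reshaping.** Applying a normalized $b\times b$ Hadamard matrix within each part preserves the noise. It turns $v_s$ into a vector with entries $\pm b^{-1/2}$.

To form a *dense mode* of size $p$, rotate $a=\lceil\log_Dp\rceil$ modes, merge them, and keep $p$ coordinates. Then multiply these coordinates by independent random signs. The signal factor is a uniform sign vector times $b^{-a/2}$, and has squared norm $pb^{-a}$.

To form a *sparse mode* of size $p$, merge $a=\lfloor\log_Dp\rfloor$ unrotated modes, and pad with pure noise up to size $p$. The signal factor is a zero-one vector with $\kappa^a\le\sqrt p$ ones.

We have $D\le n^{2/r}$ and $b/\kappa\le2b^{1/r}$. For polynomially bounded $p$, it follows that $(b/\kappa)^a\le n^{O(1/r)}$. Since $b\kappa=D$, both kinds of factor have squared norm at least $\sqrt p\,n^{-O(1/r)}$. The implied constants do not depend on $r$.

Form dense modes of sizes $n/2$, $n/2$ and $L$. Form a fourth mode of size $m$, dense or sparse according to the case. Let $d$ be the total number of original modes used. It is bounded for fixed $r$, and at least three for large $r$. Pass to an infinite sequence of $b$ on which $d$ is constant.

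We now have a tensor $Y$ that is standard Gaussian under the null. Under the alternative, it is standard Gaussian noise plus
$$
\Xi=\theta\,x\otimes x'\otimes y\otimes v,\qquad0<\theta\le\mu,\qquad\|\Xi\|^2\ge n^{1-O(1/r)}\sqrt{Lm}.\tag{16}
$$
Here $x,x'$ are independent uniform sign vectors, and $y$ is a sign vector. The vector $v$ is a sign vector in the dense case. In the sparse case it is a zero-one vector with at most $\sqrt m$ ones.

**Step 4: building the network.** A Gaussian observation can be split into $k$ independent unit-variance copies, with its mean divided by $\sqrt k$. To do so, append $k-1$ standard normals and apply an orthogonal matrix with constant first column.

Split $Y$ into two copies $Y^{(1)}$ and $Y^{(2)}$. Split $Y^{(1)}$ into $h$ further copies. Choose one of the $F$ blocks uniformly at random. At the $u$th time of its slice $s$, connect node $i$ of the first half to node $j$ of the second half in layer $l$ if entry $(i,j,l,s)$ of copy $u$ is positive. Edges within each half are fair coins. Fill the other blocks in the same way, from independently simulated instances of the alternative.

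Under the alternative, the edge probabilities between the halves are
$$
\tfrac12+\psi\,x_ix'_jy_lv_s,\qquad\psi=\Phi(\theta/\sqrt{2h})-\tfrac12\asymp\theta/\sqrt h,
$$
where $\Phi$ is the standard normal distribution function. They lie in $[c_0,1-c_0]$ for large $n$.

In the dense case, label the first half by the sign $x_iv_s$ and the second half by the sign $x'_j$, using four communities in all. Connectivity is constant within each block, so there are at most $F\le G$ segments. There are at most $n(Fm-1)\le S$ switches.

In the sparse case, label the halves by $x_i$ and $x'_j$. Memberships are constant within each block, so there are at most $n(F-1)\le S$ switches. Connectivity equals $1/2$ outside at most $F\sqrt m$ slices. Hence there are at most $2F\sqrt m+1\le G$ segments.

Except with probability $Fe^{-cn}$, all four communities always have at least $0.24n$ nodes. If $K>4$, subdivide them into communities with identical connectivity and sizes at least $n/(3K)$. The network then belongs to $\mathcal P(G,S)$.

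**Step 5: the test.** Run the estimator on this network. For the slices of the chosen block, and for $i$ and $j$ in the first and second half respectively, form
$$
\widehat U_{ijls}=h^{-1/2}\sum_{t\in\text{slice }s}\big(\widehat{\boldsymbol\Theta}^t_{ijl}-\tfrac12\big).
$$
Reject the null if $\langle\widehat U,Y^{(2)}\rangle>\|\widehat U\|\log n$.

Under the null, $Y^{(2)}$ is standard Gaussian and independent of $\widehat U$. The rejection probability therefore tends to zero.

Under the alternative, all blocks are generated in the same way. The position of the chosen block is thus independent of the network and its parameters. Define $U$ as $\widehat U$, with the true probabilities in place of the estimates. By Cauchy–Schwarz,
$$
\mathbb E\|\widehat U-U\|^2\le\frac{2n^{1-\gamma}\sqrt L\,\Psi+o(1)}F\le Cn^{1-\gamma}\sqrt{Lm}.
$$
For large $r$, this is $o(\|\Xi\|^2)$ by (16).

Each entry of $U$ equals the corresponding entry of $\Xi$ times a factor between two positive constants. With probability tending to one, we therefore have
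$$
\frac{\langle\widehat U,\Xi\rangle}{\|\widehat U\|}\ge c\|\Xi\|\ge n^{1/3}.
$$
Given $\Xi$ and $\widehat U$, the statistic $\langle\widehat U,Y^{(2)}\rangle/\|\widehat U\|$ is normal with unit variance, and its mean is $2^{-1/2}$ times the left side. The test thus rejects with probability tending to one. The total variation error of Step 2 changes each error probability by $o(1)$. This contradicts Conjecture 1. ∎
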